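# Minimax Rates and Empirical Likelihood for Additive Models with Arbitrary Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds how accurately one component of an additive regression can be estimated when the errors are independent of the covariates but need not have a density, moments, or any particular shape. There are at least three covariates, whose density is known and bounded above and below. The component of interest has Hölder smoothness $s$, and the others have smoothness $\beta\le s$. Let $I(\sigma)$ be the Fisher information of the error after Gaussian smoothing at scale $\sigma$. Up to a factor $n^{o(1)}$ in the sample size, the pointwise minimax rate is $\{nI(\epsilon)\}^{-s/(2s+1)}$, where $\epsilon$ is the smallest scale with $n\epsilon^{2+1/\beta}I(\epsilon)\ge1$. For $\beta<s$, the oracle exponent is retained if and only if $I(\sigma)=\sigma^{-o(1)}$. A single procedure attains the rate for all error laws obeying an exponential tail bound if and only if $\beta\le1$. An associated randomized empirical likelihood ratio has a chi-square limit for every error law. With two covariates the rate formula can fail.

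## 1 Introduction

Additive regression is attractive because each component can be studied as if the others were known. Otsu (2011) showed that this oracle property extends to empirical likelihood: after a first stage fit, the local empirical likelihood ratio for one component is asymptotically chi-square, with no model for the error distribution. Ignorance of the other components and ignorance of the likelihood thus both appear to be free. The benchmark, however, is an oracle who uses least squares or a fixed quantile. This paper asks what the two kinds of ignorance cost when the benchmark is the best possible procedure.

We assume independent errors, a known design density, at least three covariates, and nuisance smoothness $\beta$ no greater than the smoothness $s$ of the target. There are three results. (i) For every error law, including discrete and singular laws, one formula gives the minimax rate up to a factor $n^{o(1)}$ in the sample size. It shows exactly when rougher nuisance components cost a power of $n$. (ii) Under an exponential tail bound, ignorance of the error law is free in the same sense if and only if $\beta\le1$. (iii) The Wilks phenomenon holds for every error law once the half-line in the quantile estimating equation is replaced by a set chosen from the data and the responses are jittered.

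The one-dimensional rate for additive components is due to Stone (1985). Oracle results include Horowitz and Mammen (2004), Horowitz and Lee (2005), and Horowitz, Klemelä and Mammen (2006). Wahl (2014) and Gregory, Mammen and Wahl (2021) allow rough or numerous nuisance components. These papers concern the classical rate $n^{-s/(2s+1)}$. For a single covariate and one-sided errors, faster rates were obtained by Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014), and for linear functionals by Reiß and Selk (2017).

Gaussian smoothing of the errors goes back to Stone (1975). Gupta, Lee, Price and Valiant (2022) use the smoothed Fisher information to estimate a location parameter. In that problem, Compton and Valiant (2025) use interval statistics and show that random fine structure can prevent adaptation. We use both ideas, and also the fact that one threshold preserves information up to logarithms (Pensia, Jog and Loh, 2024). Our second stage averages out the first stage error, as in marginal integration (Linton and Nielsen, 1995).

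The main difficulty is the lower bound, because two-point arguments say nothing when shifts of the error law are mutually singular. We start from the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020), which replaces many weak observations by a few exact ones. The new steps are a version of this replacement that preserves vanishing moments, and an induction that removes the fine structure of the error law one scale at a time.

Section 2 treats a known error law and Section 3 an unknown one. Section 4 develops empirical likelihood, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2 Additive Regression with Known Error Distribution

We observe $n$ independent copies of $(Y,X)$, where $X\in[0,1]^d$ and

$$Y=\mu+m_1(X^1)+\cdots+m_d(X^d)+U,\qquad U\sim F\text{ independent of }X.\tag{1}$$

Write $m$ for the regression function and $Z=(X^2,\dots,X^d)$. The class $\mathcal M$ of regression functions is defined in Appendix A.1. The error law belongs to

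$$\mathcal F=\{F:F([-M_0,M_0])\ge1/2\}.$$

The constant $M_0\ge1$ is arbitrary, so this only fixes the units.

Fix $x_0\in[0,1]$. The minimax radius is

$$R_n(F)=\inf\Big\{r:\ \sup_{m\in\mathcal M}\Pr\{|\hat\theta-m_1(x_0)|>r\}\le\tfrac14\text{ for some estimator }\hat\theta\Big\},$$

where $\hat\theta$ may be randomized and may use $F$.

Let $\zeta$ be an independent standard normal variable and $f_\sigma$ the density of $U+\sigma\zeta$. Define

$$I_F(\sigma)=\int\frac{f_\sigma'^2}{f_\sigma},\qquad \epsilon_F(N)=\inf\{\sigma>0:N\sigma^{2+1/\beta}I_F(\sigma)\ge1\},$$

$$r_F(N)=\epsilon_F(N)^\gamma,\qquad\gamma=\frac{2+1/\beta}{2+1/s}\ge1.$$

The function $I_F$ is nonincreasing and at most $\sigma^{-2}$. For $\sigma\le1$ we have $\sup f_\sigma\ge c$, so $I_F(\sigma)\ge(\int|f_\sigma'|)^2\ge c$. Hence, for large $N$ and all $k\ge1$,

$$N^{-\beta}\le\epsilon_F(N)\le CN^{-\beta/(2\beta+1)},\qquad r_F(N/k)\ge k^{s/(2s+1)}r_F(N).\tag{2}$$

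**Theorem 2.1.** *Let Assumptions 1–3 in Appendix A.1 hold with $d\ge3$. There is a constant $C$ such that, for every $\kappa>0$, all $n\ge n_0(\kappa)$ and all $F\in\mathcal F$,*

$$r_F(n^{1+\kappa})\le R_n(F)\le r_F(n/\log^Cn).$$

*Neither $C$ nor $n_0$ depends on $F$. The upper bound holds for every $d\ge1$.*

**Remark 2.1** (Intuition)**.** At resolution $\sigma$, the nuisance components have about $\sigma^{-1/\beta}$ free parameters. The sample is worth about $n\sigma^2I_F(\sigma)$ measurements of precision $\sigma$. The scale $\epsilon=\epsilon_F(n)$ is the finest at which the second count reaches the first. The unresolved part of the nuisance blurs the errors at this scale, and $m_1$ is then estimated at the rate $\{nI_F(\epsilon)\}^{-s/(2s+1)}=\epsilon^\gamma$.

**Remark 2.2** (Examples)**.** If $I_F(\sigma)=\sigma^{\alpha-2+o(1)}$ as $\sigma\to0$, where $0\le\alpha\le2$, then

$$R_n(F)=n^{-\frac{s}{2s+1}\cdot\frac{2\beta+1}{\alpha\beta+1}+o(1)}.\tag{3}$$

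The upper bound with $\beta=s$ shows that an oracle who knows the other components attains the exponent $s/(\alpha s+1)$. For $s=2$ and $\beta=1$ the exponents are as follows.

| Error law | $\alpha$ | Minimax exponent | Attained by the oracle |
|---|---|---|---|
| Finite Fisher information | 2 | 2/5 | 2/5 |
| Uniform or exponential | 1 | 3/5 | 2/3 |
| Gamma with shape 1/2 | 1/2 | 4/5 | 1 |
| Any law with an atom | 0 | 6/5 | 2 |

**Remark 2.3** (Jumps in the rate)**.** The slack in Theorem 2.1 is placed in the sample size because $r_F$ can jump. Let $F$ put mass proportional to $e^{-u^2/2}$ on the points $u\in n^{-\omega}\mathbb Z$. Well below the mesh, $\sigma^2I_F(\sigma)$ is of order one. At scales exceeding the mesh by a power of $n$, Poisson summation gives $I_F(\sigma)=O(1)$. The minimax exponent is therefore $s(2\beta+1)/(2s+1)$ for $\omega<\beta$ and $s/(2s+1)$ for $\omega>\beta$.

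Let $R_n^{or}(F)$ be the minimax radius when $\mu,m_2,\dots,m_d$ are known.

**Corollary 2.1.** *Let Assumptions 1–3 hold with $d\ge3$ and $\beta<s$, and fix $F$. Then $R_n(F)/R_n^{or}(F)=n^{o(1)}$ if and only if $I_F(\sigma)=\sigma^{-o(1)}$ as $\sigma\to0$.*

The condition $d\ge3$ cannot be removed from Theorem 2.1. A single nuisance component can be eliminated by differencing unusually close pairs of observations.

**Proposition 2.1.** *Let Assumptions 1–3 hold with $d=2$, $\beta=1$, uniform design and $U=0$. Then $R_n(F)\le C(n^{-2}\log n)^{s/(s+2)}$. For $s>4$ this is smaller than $r_F(n)=n^{-3s/(2s+1)}$ by a power of $n$.*

## 3 Additive Regression with Unknown Error Distribution

We construct an estimator in two versions. Version K uses $F$ and version U does not.

Let $p$ be the design density, with $1/c_p\le p\le c_p$. Retain observation $i$ with probability $1/\{c_pp(X_i)\}$, which makes the design uniform. Except with exponentially small probability, this yields three independent samples whose size is a fixed fraction of the original. In the construction and its analysis we call that size $n$. Write $P_n$ for a sample average and $\ell=\log n$.

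**First stage.** For dyadic $\sigma\in[n^{-\beta},1]$ and a Borel set $S$, put

$$\psi_S(u)=\Pr\{u+\sigma\zeta\in S\},\qquad\tau=\frac{\ell^{17+7/\beta}}{n\sigma^{1/\beta}},\qquad\mathcal E(S)=\frac{\{E\,\sigma\psi_S'(U)\}^2}{E\psi_S(U)+\tau}.$$

In version U, let $\mathcal S_\sigma$ consist of all unions of at most $\ell^4\sigma^{-1/\beta}$ intervals. In version K, let it consist of one set that attains at least half the supremum of $\mathcal E$ over all Borel sets. Let $\mathcal M_\sigma\subset\mathcal M$ be a minimal $\sigma\ell^{-4}$-net in the supremum norm. From the first sample compute

$$\hat t_\sigma=\sup_{S\in\mathcal S_\sigma,\ \bar m\in\mathcal M_\sigma}\frac{\{P_n\,\sigma\psi_S'(Y-\bar m(X))\}^2}{P_n\psi_S(Y-\bar m(X))+\tau}.\tag{4}$$

Let $\hat\sigma$ be the smallest $\sigma$ with $\hat t_\sigma\ge\tau$. From now on take $\sigma=\hat\sigma$ and $\hat t=\hat t_{\hat\sigma}$. Choose $(\hat S,\tilde m)$ at which the ratio in (4) is at least $\hat t/2$, and set

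$$\psi=\psi_{\hat S},\qquad\tilde Y=Y-\tilde\mu-\tilde m_2(X^2)-\cdots-\tilde m_d(X^d).$$

**Second stage.** Put $\delta=\sigma^\gamma\ell^{-6}$, $\rho=\delta/\sigma$ and $1/h=\lceil(\ell/\delta)^{1/s}\rceil$. Partition $[0,1]$ into cells $J$ of length $h$. On each cell, let $u\in[0,1]$ be the rescaled position of $X^1$. Let $g_J$ denote the Taylor polynomial of degree $k_s=\lceil s\rceil-1$ of a function $g$ at the left endpoint of $J$.

From the second sample, find a function $g$ with $\|g\|_{C^s}\le3L$, a level $\pi\in[0,1]$, and a slope $b$ with $b^2\ge\hat t(\pi+\tau)/3$, such that

$$\Big|\frac1hP_n\big[1_J(X^1)u^k\psi(\tilde Y-g_J(X^1))\big]-\frac{\pi}{k+1}\Big|\le\rho|b|,\tag{5}$$

$$\Big|\frac1hP_n\big[1_J(X^1)u^k\sigma\psi'(\tilde Y-g_J(X^1))\big]-\frac{b}{k+1}\Big|\le\frac{|b|}{\ell}\tag{6}$$

for all $J$ and $0\le k\le2k_s$. The estimator is $\hat m_1=g-\int_0^1g$. If either search fails, report zero.

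Because $\psi$ need not be monotone, (5) can have many unrelated solutions. Condition (6) and the continuity of $g$ force all cells to use the same one.

**Theorem 3.1.** *Under Assumptions 1–3, there are constants $c,C>0$ such that the following hold for all large $n$.*

*(i) For either version, every $F\in\mathcal F$ and every $m\in\mathcal M$, with probability at least $1-C/n$,*

$$\|\hat m_1-m_1\|_\infty\le\hat\sigma^\gamma\le(\ell^C/n)^{s/(2s+1)}.$$

*(ii) On the same event, $\hat\sigma^\gamma\le r_F(n/\ell^C)$ for version K. This also holds for version U if $\beta\le1$ and $Ee^{|U|/M_0}\le3$.*

*(iii) Let $d\ge3$ and $\beta>1$. For every estimator $\hat\theta$ that does not use $F$, there are a law $F$ on $[-1,1]$ and $m\in\mathcal M$, both depending on $n$, with*

$$\Pr\{|\hat\theta-m_1(x_0)|>r_F(n^{1-c})\}\ge1/3.$$

**Remark 3.1** (The threshold $\beta=1$)**.** By (2) and Theorem 2.1, the error in (iii) exceeds $R_n(F)$ by a power of $n$. At resolution $\sigma$, an unknown error law has about $\sigma^{-1}$ parameters. They add nothing in order of magnitude to the $\sigma^{-1/\beta}$ nuisance parameters exactly when $\beta\le1$.

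**Remark 3.2** (Estimated design)**.** Parts (i) and (ii), and Theorem 4.1 below, remain true if $p$ is replaced by an independent estimate with uniform error $O(n^{-\omega})$ for some $\omega>s/(2s+1)$. See Appendix A.5.

**Remark 3.3** (Practical consideration)**.** The construction uses $s$, $\beta$ and $L$, and its first stage is an exhaustive search. We make no claim of computational efficiency.

## 4 Empirical Likelihood

Otsu's (2011) quantile statistic uses the indicator that a residual falls in a half-line. We replace the half-line by $\hat S$ and the quantile level by $\pi$.

From the third sample, take the $k=\lceil\pi(1-\pi)/(\ell\rho b)^2\rceil$ observations with $X_i^1$ nearest to $x_0$. Draw independent standard normal variables $\zeta_i$ and put

$$W_i(\theta)=1\big\{\tilde Y_i+\sigma\zeta_i-g(X_i^1)+\hat m_1(x_0)-\theta\in\hat S\big\}.$$

The empirical likelihood ratio is

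$$\mathcal L(\theta)=-2\sup\Big\{\sum_{i=1}^k\log(kw_i):\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_i\{W_i(\theta)-\pi\}=0\Big\}.$$

**Theorem 4.1.** *Under Assumptions 1–3, for either version and along any sequence of pairs $(F,m)\in\mathcal F\times\mathcal M$,*

$$\mathcal L(m_1(x_0))\xrightarrow{d}\chi_1^2.$$

*For fixed $z$, $\mathcal L(m_1(x_0)+z\ell\delta)$ converges to the noncentral $\chi_1^2$ law with noncentrality $z^2$.*

**Remark 4.1** (Confidence set)**.** The set

$$\{\theta:\ |\theta-\hat m_1(x_0)|\le\hat\sigma^\gamma,\ \mathcal L(\theta)\le\chi^2_{1,1-a}\}$$

has asymptotic coverage $1-a$, uniformly over $\mathcal F\times\mathcal M$. In the cases of Theorem 3.1(ii), its diameter is at most $2r_F(n/\ell^C)$ with probability tending to one. The accuracy comes from Section 3. The undersmoothed empirical likelihood step supplies the exact asymptotic level.

## 5 Conclusion

With independent errors, a known design, at least three covariates and $\beta\le s$, the smoothed Fisher information determines the minimax exponent of an additive component for every error law. This identifies when ignorance of rougher components is costly, and the threshold $\beta=1$ settles when ignorance of a light-tailed error law can be costly. It remains open to reduce the slack in the lower bound to logarithms, to find the rate for two covariates, and to allow the heteroskedasticity permitted by Otsu (2011).

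## A Mathematical Appendix

### A.1 Assumptions

1. (Data) The sample is i.i.d. from (1), with $F\in\mathcal F$ and $d$ fixed.
2. (Design) $X$ has a known density $p$ on $[0,1]^d$ with $1/c_p\le p\le c_p$.
3. (Components) $m\in\mathcal M$, meaning that $|\mu|\le L$, $\int_0^1m_j=0$ for all $j$, $\|m_1\|_{C^s}\le L$, and $\|m_j\|_{C^\beta}\le L$ for $j\ge2$. The constants $L>0$ and $0<\beta\le s$ are known.

The norm $\|\cdot\|_{C^s}$ is the sum of the supremum norms of the derivatives of order $0,\dots,k_s$ and the $(s-k_s)$-Hölder seminorm of the last one. Constants $c,C$ may depend on the constants in the assumptions and on $\kappa$, but not on $F$, $m$ or $n$.

We write TV for total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Shifting a density with Fisher information $I$ by $v$ moves it by at most $|v|\sqrt I/2$ in $H$.

### A.2 Proof of Theorem 2.1

The upper bound follows from Theorem 3.1(i)–(ii). We prove the lower bound using Lemmas A.1–A.3 below.

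Rejection sampling extracts $n$ observations with design $p$ from $\lceil2c_pn\rceil$ observations with uniform design, except with probability $o(1)$. Since $\kappa$ is arbitrary, we may assume $p=1$. It then suffices to find two priors on $\mathcal M$ whose data laws are $o(1)$ apart in TV and whose values of $m_1(x_0)$ differ by more than $2r_F(n^{1+\kappa})$.

Let $T=n^{\kappa'}$ with $\kappa'>0$ small, and fix an even integer $q$ with $T^{-q}\le n^{-2}$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Let $\xi_{jk}$ be i.i.d. with a $C^\infty$ density $\varpi$ supported in $[-1,1]$ and having finite Fisher information. For $0<A\le1/T$, define

$$K_A=(TA)^{-1/\beta},\qquad G_A(z)=A\sum_{j=2}^3\sum_k\xi_{jk}\chi(K_Az^j-k),\qquad g_A(x)=A^\gamma\chi\Big(\frac{x-x_0}{CA^{\gamma/s}}\Big).$$

Then $|G_A|\le4A$, and its components have $C^\beta$ norm $O(1/T)$. Also $|g_A|\le A$, and $\|g_A-\int g_A\|_{C^s}\le L$ if $C$ and $n$ are large.

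Put $\epsilon=\epsilon_F(n^{1+\kappa})$, $\lambda_l=2^{-l}\epsilon$ and $A_l=T\lambda_l$. Let $\bar l=O(\log n)$ be the first index with $\lambda_l\le n^{-2\beta}$. The two priors are

$$m(x)=\pm g_{A_0}(x^1)+\sum_{l=0}^{\bar l}G_{A_l}(z),$$

with independent summands. After the means are moved into $\mu$, both are supported in $\mathcal M$. Their values of $m_1(x_0)$ differ by $(2-o(1))(T\epsilon)^\gamma>2\epsilon^\gamma$.

Let $F_\lambda$ be the laws of Lemma A.1, and set

$$\eta_l=C\{T^2\lambda_l^2I_F(\lambda_l/T)+T^{-q}\}.$$

By that lemma, any two shifts of $F_{\lambda_l}$ or $F_{\lambda_{l+1}}$ by at most $5A_l$ are within $\eta_l$ in $H^2$. Since $\lambda_l/T<\epsilon$, we have $I_F(\lambda_l/T)<n^{-1-\kappa}(\lambda_l/T)^{-2-1/\beta}$. Take $\kappa'\le\kappa/(6+3/\beta)$, and small enough that $K_{A_0}\ge T^2$ and $K_{A_{\bar l}}\ge nT^2$. This is possible by (2). Then

$$n\eta_l\le CK_{A_l}/T^2\qquad(0\le l\le\bar l).\tag{7}$$

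Each of the next three comparisons uses one summand $G_{A_l}$. Adding the remaining, independent terms of $m$ to the responses cannot increase TV.

*Step 1: replace $F$ by $F_{\lambda_{\bar l}}$.* Reveal the piece $y$ of Lemma A.1(i) from which each error is drawn. The label has the same law in both cases. Lemma A.3(i), with $A=A_{\bar l}$ and all observations included, shows that the data law changes by at most $C/T$.

*Step 2: replace $F_{\lambda_{l+1}}$ by $F_{\lambda_l}$, for $l=\bar l-1,\dots,0$.* Let a uniform sign $\vartheta$ select the error law. Given the covariates, apply Lemma A.2(i) and (iii) to the inputs $(G_{A_l}(Z_i),\vartheta)$. In the dominating experiment, the set $\mathcal J$ of observations with nonempty output is independent of the inputs and covariates, and $E|\mathcal J|\le20n\eta_l$. By (7) and Lemma A.3(i), TV in that experiment is at most $C/T$. So the replacement changes the data law by at most $CT^{-1/2}$.

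*Step 3: compare the two priors under the error law $F_{\lambda_0}$.* Apply Lemma A.2(i) and (ii) to the inputs $G_{A_0}(Z_i)+\vartheta g_{A_0}(X_i^1)$. By (7) and Lemma A.3(ii), TV is at most $CT^{-1/2}$.

By the triangle inequality, the two data laws under $F$ are within $CT^{-1/2}\log n=o(1)$. ∎

**Lemma A.1.** *Fix an even $q\ge2$. For every law $F$ there are probability measures $F_\lambda$, $\lambda>0$, with the following properties, where $C$ depends only on $q$.*

*(i) Each of the pairs $(F_\lambda,F)$ and $(F_\lambda,F_{\lambda/2})$ can be written as $\sum_{y\in\mathbb Z}(M_y\pm D_y)$. Here $M_y\ge0$ is supported in an interval of length $C\lambda$, $|D_y|\le a_yM_y$ with $0<a_y\le1$, and $\int u^kdD_y=0$ for $0\le k<q$.*

*(ii) Let $T\ge1$ and $\sigma=\lambda/T$. For the second pair, the $a_y$ can be chosen so that*

$$\sum_ya_y^2\|M_y\|+H^2(F_\lambda,f_\sigma)+H^2(F_{\lambda/2},f_\sigma)\le C\{\lambda^2I_F(\sigma)+T^{-q}\},$$

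*where $\|M_y\|$ is total mass.*

**Proof of (i).** Let $B$ be the cardinal B-spline of order $q+2$. It is $C^q$, nonnegative, supported on $[0,q+2]$, and has integral one. The functions $B_{\lambda y}(u)=B(u/\lambda-y)$ sum to one over $y$. They satisfy

$$B_{\lambda y}=\sum_{k=0}^{q+2}b_kB_{\lambda/2,2y+k},\qquad b_k=2^{-q-1}\binom{q+2}k,$$

and the even and the odd $b_k$ each sum to one. Let $W_y$ be the support of $B_{\lambda y}$.

Let $Q_{\lambda y}$ be the polynomial of degree less than $q$ for which $B_{\lambda y}Q_{\lambda y}\,du$ and $B_{\lambda y}\,dF$ have the same moments of order less than $q$. Let $F_{\lambda y}$ be the first of these measures if $Q_{\lambda y}\ge0$ on $W_y$, and the second otherwise. Put $F_\lambda=\sum_yF_{\lambda y}$.

Take $M_y+D_y=F_{\lambda y}$. Take $M_y-D_y=B_{\lambda y}\,dF$ for the first pair, and $M_y-D_y=\sum_kb_kF_{\lambda/2,2y+k}$ for the second. This proves (i) with $a_y=1$.

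**Proof of (ii).** Let $\phi=PB_{\lambda y}$, where $P$ has degree less than $q$ and $|P|\le1$ on $W_y$. Put

$$\phi^\sharp=\sum_{j<q/2}\frac{(-\sigma^2/2)^j}{j!}\phi^{(2j)}.$$

Expand $t\mapsto E\phi(U+\sqrt t\zeta)$ around $t=\sigma^2$ and evaluate at $t=0$. The heat equation and $|\phi^{(q)}|\le C\lambda^{-q}1_{W_y}$ give

$$\Big|\int\phi\,dF-\int\phi^\sharp f_\sigma\Big|\le CT^{-q}\bar F(W_y),$$

where $\bar F$ is the probability measure with density $\sigma^{-2}\int_0^{\sigma^2}f_{\sqrt t}\,dt$.

Let $c_y$ and $o_y$ be the average and the oscillation of $f_\sigma$ on $W_y$. Since $\int\phi^\sharp=\int\phi$ and $|\phi^\sharp|\le C1_{W_y}$,

$$\Big|\int PB_{\lambda y}(Q_{\lambda y}-c_y)\Big|\le C\{\lambda o_y+T^{-q}\bar F(W_y)\}.$$

Equivalence of norms on polynomials gives

$$|Q_{\lambda y}-c_y|\le\Delta_y:=C\{o_y+T^{-q}\bar F(W_y)/\lambda\}\quad\text{on }W_y.$$

The same argument gives this bound for each $Q_{\lambda/2,2y+k}$ on its own interval, which lies in $W_y$.

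If $\Delta_y\le c_y/2$, all these polynomials are positive on their intervals. The three measures $M_y\pm D_y$ and $B_{\lambda y}f_\sigma\,du$ then have densities between $(c_y-\Delta_y)B_{\lambda y}$ and $(c_y+\Delta_y)B_{\lambda y}$, and we take $a_y=2\Delta_y/c_y$. Otherwise all three have mass at most $3\lambda\Delta_y$, and we take $a_y=1$. In both cases, $a_y^2\|M_y\|$ and the squared Hellinger distances among the three are at most

$$C\lambda\min(\Delta_y^2/c_y,\Delta_y)\le C\{\lambda o_y^2/c_y+T^{-q}\bar F(W_y)\}.$$

By Cauchy–Schwarz, $o_y^2\le C\lambda c_y\int_{W_y}f_\sigma'^2/f_\sigma$. Sum over $y$, using the bounded overlap of the $W_y$ and the subadditivity of $H^2$. ∎

A channel is a Markov kernel. For an input law and a square integrable function $\phi$ of the input, let $V_{\mathsf K}(\phi)=\operatorname{Var}E[\phi\mid\text{output of }\mathsf K]$. Say that $\mathsf K'$ *dominates* $\mathsf K$ if $V_{\mathsf K}(\phi)\le V_{\mathsf K'}(\phi)$ for all input laws and all $\phi$. This is the less-noisy order (Makur and Polyanskiy, 2018). Parts (i) and (ii) below are known in essence (Polyanskiy and Wu, 2020; Ordentlich and Polyanskiy, 2022).

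**Lemma A.2.** *(i) Let a uniform sign $\vartheta$ be jointly distributed with $n$ inputs, each sent independently through a channel. If $\mathsf K'$ dominates $\mathsf K$, then TV between the output laws given $\vartheta=\pm1$ under $\mathsf K$ is at most the square root of its value under $\mathsf K'$.*

*(ii) If the output laws of $\mathsf K$ at any two inputs are within $\eta$ in $H^2$, then $V_{\mathsf K}(\phi)\le2\eta\operatorname{Var}\phi$. Hence $\mathsf K$ is dominated by the channel that shows its input with probability $\min(1,2\eta)$ and otherwise shows nothing.*

*(iii) Let $\mathsf K$ send $(v,\vartheta)$ to $v+U$, where $U\sim\sum_y(M_y+\vartheta D_y)$ as in Lemma A.1(i). Suppose that the hypothesis of (ii) holds on the allowed inputs and that $\sum_ya_y^2\|M_y\|\le\eta$. Then $\mathsf K$ is dominated by a channel of the following form. A label is drawn independently of the input and shown. With probability at least $1-20\eta$, the label indicates that nothing else is shown. Otherwise $v+U'$ is shown. Given the label, the laws of $U'$ for $\vartheta=\pm1$ lie in a common interval of length $C\lambda$ and have equal moments of order less than $q$.*

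**Proof of (i).** Change one channel at a time. Conditionally on the other outputs, apply domination to the conditional mean of $\vartheta$ given the current input. The law of total variance shows that $\operatorname{Var}E[\vartheta\mid\text{outputs}]$ does not decrease. This variance lies between $\mathrm{TV}^2$ and TV, because $\mathrm{TV}=E|E[\vartheta\mid\text{outputs}]|$.

**Proof of (ii).** Take a function of the output with second moment one. Let $k_1(x)$ and $k_2(x)$ be its first two moments given input $x$. By Cauchy–Schwarz,

$$|k_1(x)-k_1(x')|^2\le2\eta\{k_2(x)+k_2(x')\}.$$

Averaging over two independent inputs gives $\operatorname{Var}k_1\le2\eta$. The claim follows by duality in $L^2$.

**Proof of (iii).** If $20\eta>1$, show the original output together with the piece $y$ from which $U$ was drawn.

Otherwise put $\eta'=\sum_ya_y^2\|M_y\|$. Let $\tilde{\mathsf K}$ draw $y$ with probability $a_y^2\|M_y\|/\eta'$ and show $(y,v+U')$, where

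$$U'\sim(M_y+\vartheta D_y/a_y)/\|M_y\|.$$

Write $\phi=\phi_0+\phi_1$ with $\phi_0=E[\phi\mid v]$, and let $\nu(dv)=E[\vartheta\phi_1;v\in dv]$.

Add the label $y$ to the output of $\mathsf K$, and let $O_y$ be the output measure on that label. Since $E[\phi_1\mid v]=0$, the output measure weighted by $\phi_1$ is $D_y*\nu$. For $\tilde{\mathsf K}$ it is $(a_y/\eta')D_y*\nu$. The output measure of $\tilde{\mathsf K}$ on label $y$ is at most $2(a_y^2/\eta')O_y$, because $M_y+\vartheta D_y/a_y\le2(M_y+\vartheta D_y)$. Therefore

$$V_{\mathsf K}(\phi_1)\le\sum_y\int\Big\{\frac{d(D_y*\nu)}{dO_y}\Big\}^2dO_y\le2\eta'V_{\tilde{\mathsf K}}(\phi_1).$$

Using (ii) and the fact that $\sqrt V$ is a seminorm,

$$V_{\mathsf K}(\phi)\le4\eta\operatorname{Var}\phi_0+4\eta V_{\tilde{\mathsf K}}(\phi_1)\le12\eta\operatorname{Var}\phi_0+8\eta V_{\tilde{\mathsf K}}(\phi).$$

The right side is $V$ for the channel that shows $v$ with probability $12\eta$, uses $\tilde{\mathsf K}$ with probability $8\eta$, and otherwise shows nothing. ∎

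**Lemma A.3.** *Let the design be uniform and $d\ge3$. Let $\mathcal J\subset\{1,\dots,n\}$ be independent of the covariates and of $\xi$, with $E|\mathcal J|\le CK_A/T^2$. Suppose that the covariates and $\mathcal J$ are observed. In each case below, the laws for $\vartheta=\pm1$ are within $C/T$ in TV.*

*(i) We observe $G_A(Z_i)+U_i'$ for $i\in\mathcal J$. The $U_i'$ are independent of each other and of $\xi$. The two laws of each lie in a common interval of length $CA/T$ and have equal moments of order less than $q$.*

*(ii) We observe $G_A(Z_i)+\vartheta g_A(X_i^1)$ for $i\in\mathcal J$.*

**Proof.** Write $K=K_A$. Except with probability $C/T$, we have $|\mathcal J|\le K/T$. For $j=2,3$, call two points of $\mathcal J$ *$j$-neighbors* if their $j$th covariates differ by less than $2/K$.

In the union of the two neighbor graphs, the expected number of connected sets of size $q+1$ is at most $CnT^{-q}$. Next consider a given set of $k\le q$ points. If each point has both a 2-neighbor and a 3-neighbor in the set, then each of the two graphs contains a forest with at least $k/2$ edges. The two coordinates are independent, so this has probability at most $CK^{-k}$. The expected number of such sets is at most $CT^{-2}$.

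Outside an event of probability $C/T$, therefore, every connected component has at most $q$ points. By successive removal, its points can be ordered so that each has, in some coordinate, no neighbor among the later points. Assign to each point a bump $\chi(Kz^j-k)$ in that coordinate which equals one at the point. The bump vanishes at later points and on other components. The matrix of these bumps on a component is triangular with unit diagonal and bounded size.

Inverting it gives, for each $i\in\mathcal J$, a vector $w_i$ with $\|w_i\|_1\le C$ and the following property. Adding $uw_i/A$ to $\xi$ adds $u$ to $G_A(Z_i)$ and leaves $G_A$ unchanged at the other points of $\mathcal J$. Vectors from different components have disjoint supports.

For (i), change the law of one $U_i'$ at a time. Center $U_i'$ at a point of its interval, and represent its effect as a shift of $\xi$ along $w_i$. Expand the density of $\xi$ in that direction. The terms of order less than $q$ cancel, and the remainder has $L^1$ norm at most $CT^{-q}$. The total is at most $CnT^{-q}\le C/T$.

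For (ii), the two laws arise from shifting $\xi$ by $\pm A^{-1}\sum_ig_A(X_i^1)w_i$. Their squared Hellinger distance is at most $CA^{-2}\sum_{i\in\mathcal J}g_A(X_i^1)^2$. Its expectation is at most

$$CA^{\gamma(2+1/s)-2}K/T^2=CA^{1/\beta}K/T^2\le C/T^2.\qquad∎$$

### A.3 Proof of Theorem 3.1

We use Lemmas A.4–A.6 below. For a given $\sigma$, let $t=t_\sigma$ be the supremum of $\mathcal E(S)$ over all Borel sets in version K, and over $\mathcal S_\sigma$ in version U. Both classes are translation invariant. So $\Phi_S(v)=E\psi_S(U+v)$ satisfies

$$\sigma^2\Phi_S'(v)^2\le t\{\Phi_S(v)+\tau\}\qquad(v\in\mathbb R,\ S\in\mathcal S_\sigma).\tag{8}$$

Also $\sigma\psi_S'(u)=E[\zeta1_S(u+\sigma\zeta)]$, so $(\sigma\psi_S')^2\le\psi_S\le1$ and $t\le1$. The inequalities used below to prove existence hold with slack or on dense sets of candidates, so all selections can be made measurable.

**Proof of (i).** Work on the event of Lemma A.5. A half-line ending at a maximizer of $f_\sigma$ shows that $t_\sigma\ge c\sigma^2/(1+\tau)$. Hence $\hat\sigma$ exists and satisfies the stated upper bound.

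Condition on the first sample and define

$$\Gamma(v)=\int\Phi_{\hat S}\Big(v+\mu-\tilde\mu+\sum_{j\ge2}(m_j-\tilde m_j)(z^j)\Big)dz.$$

Since the design is uniform, $E[\psi(\tilde Y-v)\mid X^1=x]=\Gamma(m_1(x)-v)$. By Cauchy–Schwarz, $\Gamma$ satisfies (8), so Lemma A.4 applies to it. By Lemma A.5 and Cauchy–Schwarz, some value $v_0$ of $m_1-\tilde m_1$ satisfies

$$\sigma^2\Gamma'(v_0)^2\ge\hat t\{\Gamma(v_0)+\tau\}/3,\qquad|v_0|\le2L.\tag{9}$$

Moreover, $\tau\le\hat t$ and $t\le3\hat t$. Thus every pair $(\pi,b)$ allowed in the second stage satisfies

$$\sqrt{(t+\tau)(\pi+\tau)}\le C|b|.\tag{10}$$

The definitions give $\rho\le\ell^{-6}$, $h^s\le\delta/\ell$ and $nh\tau\rho^2\ge\ell^4$.

On a cell $J$, put $\bar\Gamma=\int_0^1\Gamma(m_1-g_J)\,du$. The summands in (5) and (6) are bounded by $1/h$ and have variance at most $\bar\Gamma/h$. Apply Bernstein's inequality on a grid of mesh $n^{-C}$ for the boundedly many coefficients of $g_J$, and take a union bound over the grid and the cells. With probability at least $1-1/n$, all these averages differ from their means by at most

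$$C\sqrt{\frac{\ell\bar\Gamma}{nh}}+\frac{C\ell}{nh}\le\frac{C\rho}{\ell}\sqrt{\tau(\bar\Gamma+\tau)}.\tag{11}$$

*A solution exists.* Take $g=m_1-v_0$, $\pi=\Gamma(v_0)$ and $b=\sigma\Gamma'(v_0)$. These are allowed by (9), and $m_1-g_J=v_0+O(h^s)$. By Lemma A.4, (10) and (11), the left sides of (5) and (6) are $O(\rho|b|/\ell)$ and $O(\ell^2\rho|b|)$. Both conditions hold.

*Every solution is accurate.* Let $(g,\pi,b)$ be any solution, and put $e=m_1-g$. Condition (6) with $k=0$, Lemma A.4(i) and (11) give $|b|\le C\ell(\bar\Gamma+\tau)$. Then (5) with $k=0$ gives $\bar\Gamma+\tau=(1+o(1))(\pi+\tau)$ on every cell.

Let $P(u)$ be the Taylor polynomial of $e$ on $J$, in the rescaled variable. Both $e$ and $m_1-g_J$ equal $P+O(h^s)$. By Lemma A.4, (10) and (11), for $k\le2k_s$,

$$\Big|\int_0^1u^k\{\Gamma(P)-\pi\}du\Big|\le C\rho|b|,\qquad\Big|\int_0^1u^k\{\sigma\Gamma'(P)-b\}du\Big|\le\frac{C|b|}\ell.\tag{12}$$

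Integration by parts gives

$$\int_0^1u(1-u)P'^2\,\sigma\Gamma'(P)\,du=-\sigma\int_0^1\{u(1-u)P'\}'\{\Gamma(P)-\pi\}\,du.$$

Both polynomial weights have degree at most $2k_s$. By (12) and equivalence of norms, the left side has absolute value at least $c|b|\,\|P'\|_\infty^2$, and the right side at most $C\delta|b|\,\|P'\|_\infty$. Hence $\|P'\|_\infty\le C\delta$, and $e$ varies by at most $C\delta$ on each cell.

Use (12) with $k=0$ and Lemma A.4 once more. For every $x\in[0,1]$,

$$|\Gamma(e(x))-\pi|\le C\rho|b|,\qquad|\sigma\Gamma'(v)-b|\le\frac{C|b|}\ell\ \text{ whenever }|v-e(x)|\le\sigma\ell^{-4}.\tag{13}$$

The range of the continuous function $e$ is an interval. On it, $\sigma\Gamma'/b\ge1/2$ and $\Gamma$ varies by at most $C\rho|b|$. Its length is therefore at most $C\delta$. Since $\int m_1=\int\hat m_1=0$,

$$\|\hat m_1-m_1\|_\infty\le C\delta\le\hat\sigma^\gamma.\tag{14}$$

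**Proof of (ii).** Put $N=n/\ell^{21+7/\beta}$ and take the dyadic $\sigma\in(\epsilon_F(N)/2,\epsilon_F(N)]$. It lies in the search range by (2). Monotonicity of $I_F$ gives $\sigma^2I_F(\sigma)\ge c\ell^4\tau$. By Lemma A.6, $t_\sigma\ge3\tau$, and by Lemma A.5, $\hat\sigma\le\sigma$.

**Proof of (iii).** As in Appendix A.2, we may assume a uniform design. Choose $\omega\in(0,1/2)$ with $(1-\omega/2)\beta>1+\omega$. Let $F$ be the empirical law of $\lceil n^{1+\omega}\rceil$ independent draws from $\varpi$.

Put $N=n^{1-\omega/2}$ and $\sigma=(N/100)^{-\beta}$. The expected fraction of atoms with another atom within $16\sigma$ is $O(n^{1+\omega}\sigma)=o(1)$. With probability $1-o(1)$, therefore, the $3\sigma$-neighborhood of the atoms has mass at least $0.99$ under $f_\sigma$ and at most $0.1$ under its shift by $10\sigma$. In that case

$$1\le10\sigma\int|f_\sigma'|\le10\sigma\sqrt{I_F(\sigma)},$$

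so $r_F(N)\le\sigma^\gamma=O(n^{-(1-\omega/2)\beta\gamma})$.

Generate each error by drawing the index of an atom. Let $\mathcal J$ contain the observations whose index is drawn more than once, so that $E|\mathcal J|\le n^{1-\omega}$. Given the indices, and averaging over $F$, the errors outside $\mathcal J$ are i.i.d. with density $\varpi$ and independent of those in $\mathcal J$.

Choose $A$ with $K_A=T^2n^{1-\omega}$, and use the priors $m=G_A\pm g_A$. Since $nA^2\to0$, deleting $m(X_i)$ from the responses outside $\mathcal J$ changes the data law by $o(1)$. Lemma A.3(ii) shows that the two resulting laws are $o(1)$ apart.

Any estimator thus errs by more than $A^\gamma/2$ with average probability at least $1/2-o(1)$. Finally, $A=T^{-1-2\beta}n^{-(1-\omega)\beta}$, so $A^\gamma/2>\sigma^\gamma$ if $\kappa'$ is small. Some realization of $(F,m)$ has the stated property. ∎

**Lemma A.4.** *Let $\Phi(v)=E\phi(v+\sigma\zeta)$ with $0\le\phi\le1$. Let $t,\tau\ge1/n$, with $n$ large.*

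*(i) $\sigma|\Phi'|\le\ell\{\min(\Phi,1-\Phi)+1/n\}$. Hence $\Phi+\tau$ changes by a factor of at most 3 over a distance $\sigma/\ell$.*

*(ii) If $\Phi$ satisfies (8), then $\sigma^2|\Phi''|\le C\ell^3\sqrt{t(\Phi+\tau)}$.*

**Proof.** For (i), split $\sigma\Phi'(v)=E[\zeta\phi(v+\sigma\zeta)]$ at $|\zeta|=\ell$, and repeat with $1-\phi$.

For (ii), the Hermite representation of the derivatives gives $\sigma^j|\Phi^{(j)}|\le\sqrt{j!}$. On $[v-\sigma/\ell,v+\sigma/\ell]$, the function $\sigma\Phi'$ is therefore within $1/n$ of its Taylor polynomial of degree $\lceil\ell\rceil$ at $v$. By (i) and (8), that polynomial is bounded there by $C\sqrt{t(\Phi(v)+\tau)}$. Apply Markov's inequality for derivatives of polynomials. ∎

**Lemma A.5.** *Let $\bar{\mathcal E}(S,\bar m)$ be the ratio in (4) with expectations in place of $P_n$. With probability at least $1-1/n$, the following hold for all $\sigma$ in the search range. If $t_\sigma\ge3\tau$, then $\hat t_\sigma\ge\tau$. If $\hat t_\sigma\ge\tau$, then $\tau/2\le t_\sigma\le3\hat t_\sigma$, and every pair with empirical ratio at least $\hat t_\sigma/2$ has $\bar{\mathcal E}\ge\hat t_\sigma/3$.*

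**Proof.** The entropy bound for Hölder balls gives $\log|\mathcal M_\sigma|\le C\ell^{4/\beta}\sigma^{-1/\beta}$. Put $D=\ell^{5+4/\beta}\sigma^{-1/\beta}$ and $\bar\Phi=E\psi_S(Y-\bar m(X))$. We claim that, with the stated probability, both averages in (4) are uniformly within

$$C\sqrt{\bar\Phi D/n}+CD/n=o\big(\sqrt{\tau(\bar\Phi+\tau)}\big)$$

of their means.

In version K this is Bernstein's inequality and a union bound. In version U, use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class with at most $e^{D'}$ traces on $2n$ points, it gives

$$|P_n(S)-P(S)|\le C\sqrt{P(S)(D'+x)/n}+C(D'+x)/n$$

for all sets in the class, with probability at least $1-Ce^{-x}$. Unions of $k$ intervals have $D'=O(k\ell)$. Apply this for each $\bar m$, and integrate over the translates $S-\sigma\zeta$ with weight $1$ or $\zeta$. Cauchy–Schwarz gives the claim.

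The square root of the empirical ratio is thus $(1+o(1))\bar{\mathcal E}^{1/2}+o(\tau^{1/2})$, uniformly. By (8) and Cauchy–Schwarz, $\bar{\mathcal E}\le t$. If $t\ge\tau/2$, choose $S\in\mathcal S_\sigma$ with $\mathcal E(S)\ge t/2$, and $\bar m$ within $\sigma\ell^{-4}$ of $m$. Lemma A.4 gives $\bar{\mathcal E}(S,\bar m)\ge(1/2-o(1))t$. All the assertions follow. ∎

**Lemma A.6.** *In the cases of Theorem 3.1(ii), $t_\sigma<3\tau$ implies $\sigma^2I_F(\sigma)\le C\ell^2\tau$.*

**Proof.** Let $\Lambda=\sigma(f_\sigma'/f_\sigma)(U+\sigma\zeta)=-E[\zeta\mid U+\sigma\zeta]$. For $1/n\le x\le\ell$, put $\phi=\pm\sigma f_\sigma'-xf_\sigma$. If $\mathcal E(S)<3\tau$, then

$$\int_S\phi\le\sqrt{3\tau\{\Phi_S(0)+\tau\}}-x\Phi_S(0)\le\tau(x+1/x).$$

In version K, take $S=\{\phi>0\}$.

In version U, cover $[-2\ell^2,2\ell^2]$ by intervals of length $\sigma$. Let $\tilde\phi$ be the Taylor polynomial of $\phi$ of degree $\lceil\ell\rceil$ on each interval, and zero elsewhere. The bound $\sigma^{j+1}|f_\sigma^{(j)}|\le\sqrt{j!}$ and the tail assumption give $\|\phi-\tilde\phi\|_1=o(1/n)$. The set $S=\{\tilde\phi>0\}$ is a union of at most $C\ell^3/\sigma$ intervals, so it belongs to $\mathcal S_\sigma$ when $\beta\le1$.

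In both cases we obtain $E(|\Lambda|-x)_+\le2\tau(x+1/x)+1/n$. For all $x$, Jensen's inequality gives $E(|\Lambda|-x)_+\le E(|\zeta|-x)_+$. Use the first bound on $[1/n,\ell]$ and the second elsewhere:

$$\sigma^2I_F(\sigma)=E\Lambda^2=2\int_0^\infty E(|\Lambda|-x)_+\,dx\le C\ell^2\tau.\qquad∎$$

### A.4 Proof of Theorem 4.1

Condition on the first two samples, on the event used in Appendix A.3. By (13), Lemma A.4(i) and $|b|\ge\tau/\sqrt3$, we have $|b|\le C\ell\pi(1-\pi)$. Hence

$$k\pi(1-\pi)\ge c(\ell^2\rho)^{-2}\to\infty.$$

Also $k\le1+3/(\ell^2\rho^2\tau)\le n$.

Let $\theta=m_1(x_0)+z\ell\delta$. Given the values $X_i^1$ of the third sample, the $W_i(\theta)$ are independent Bernoulli variables. By (13) and (14), their means are

$$\Gamma\big(e(X_i^1)+\hat m_1(x_0)-\theta\big)=\pi-\{z+o(1)\}\ell\rho b,$$

uniformly in $i$, and $\ell\rho|b|=o(\pi(1-\pi))$. Let $\bar W$ be their average. Lyapunov's theorem gives

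$$-\operatorname{sign}(b)\frac{\sqrt k(\bar W-\pi)}{\sqrt{\pi(1-\pi)}}\xrightarrow{d}N(z,1).$$

For binary observations with $0<\bar W<1$,

$$\mathcal L(\theta)=2k\Big\{\bar W\log\frac{\bar W}\pi+(1-\bar W)\log\frac{1-\bar W}{1-\pi}\Big\}=\frac{k(\bar W-\pi)^2}{\pi(1-\pi)}\{1+o_p(1)\}.\qquad∎$$

### A.5 Remaining Proofs

**Proof of Corollary 2.1.** Put $\alpha=2-\limsup_{\sigma\to0}\log I_F(\sigma)/\log(1/\sigma)$. Since $I_F(\sigma)\le\sigma^{\alpha-2-o(1)}$, Theorem 2.1 shows that the right side of (3) is a lower bound for $R_n(F)$.

Take $\sigma_k\to0$ attaining the upper limit. Let $n_k$ be the least large $n$ with $n\sigma_k^{2+1/s}I_F(\sigma_k)\ge\log^Cn$. The upper bound with $d=1$ and $\beta=s$ gives

$$R_{n_k}^{or}(F)\le\sigma_k=n_k^{-s/(\alpha s+1)+o(1)}.$$

If $\alpha<2$, the function $x\mapsto(2x+1)/(\alpha x+1)$ is strictly increasing. So $R_n/R_n^{or}$ grows polynomially along $n_k$.

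If $\alpha=2$, apply Lemma A.1 with $q=2$ and $T=1/\lambda$. Both $F_\lambda$ and $F_{\lambda/2}$ are within $\lambda^{1-o(1)}$ of $f_{\lambda^2}$ in $H$. Also $F_\lambda\to F$ weakly, and $H$ is weakly lower semicontinuous. Summing over dyadic scales gives $H(F,f_{\lambda^2})\le\lambda^{1-o(1)}$. Thus shifts of size at most $\lambda$ move $F$ by at most $\lambda^{1-o(1)}$.

Compare $m_1=0$ with a bump of integral zero, height $\lambda$ at $x_0$, and width $C\lambda^{1/s}$. This gives $R_n^{or}(F)\ge n^{-s/(2s+1)-o(1)}$. Theorem 3.1(i) supplies the matching upper bound for $R_n(F)\ge R_n^{or}(F)$. ∎

**Proof of Proposition 2.1.** Put $\delta=(C_1\ell/n^2)^{s/(s+2)}$ and $h=\delta^{1/s}$. Take any $\bar m\in\mathcal M$ that interpolates the data, and let $e=m_1-\bar m_1$. If $|X_i^2-X_j^2|\le\delta$, then $|e(X_i^1)-e(X_j^1)|\le2L\delta$.

Partition $[0,1]$ into intervals of length about $c_1h$, and fix two of them, $J$ and $J'$. Note that $nh$ grows polynomially and $nh\delta\to0$. Except with probability $e^{-cnh}$, the observations in the first half of the sample with $X^1\in J$ occupy at least $cnh$ distinct cells of length $\delta$ in the second coordinate. The probability that no observation in the second half has $X^1\in J'$ and falls in one of these cells is at most

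$$\exp(-cn^2h^2\delta)=n^{-cC_1}.$$

For large $C_1$, with probability tending to one, every pair $(J,J')$ therefore contains a close pair of observations.

On each square of side $h$, the function $e(x)-e(x')$ is within $C\delta$ of a polynomial of bounded degree. It is $O(\delta)$ on a $Cc_1h$-dense subset. For small $c_1$, Markov's polynomial inequality makes it $O(\delta)$ on the whole square. Since $\int e=0$, we get $\|e\|_\infty\le C\delta$. ∎

**Proof of Remark 3.2.** After thinning, the design density is $1+O(n^{-\omega})$. By (8), this changes the square root of the population ratio in Lemma A.5 by $o(\sqrt t)$, which does not affect the conclusions of that lemma.

The means in (5) and (6) change by at most $Cn^{-\omega}\sqrt{\bar\Gamma}$. Since $h\le n^{-1/(2s+1)+o(1)}$, we have $\rho\sqrt\tau\ge(nh)^{-1/2}\ge n^{-s/(2s+1)-o(1)}$. The change is therefore absorbed in the right side of (11). By (10), the means in Appendix A.4 likewise change by $o(\rho|b|)$. ∎
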